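\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On the Noise Tolerance of the SINDy Algorithm\\ for Dictionaries with a Gaussian Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
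The SINDy algorithm selects a sparse model by alternating between a least-squares fit and a cut at a fixed threshold $\lambda$. It is known to stop at a local minimizer of an $\ell^0$-penalized objective. In this work, we study when it stops at the correct one. The dictionary is $A_0+G\in\R^{m\times n}$, where $m\ge n$, $A_0$ is any matrix of norm $O(\sqrt m)$, and $G$ is standard Gaussian. The right-hand side carries independent Gaussian noise of level $\sigma$. The relevant scale is
\[
\lambda_*=\sigma\sqrt{(\log n)/m}+\sigma\, m^{-1/3}(m-n+1)^{-1/6}.
\]
Suppose that there are boundedly many true coefficients, and that they are random with densities at most $1/\mu$, or, when $A_0=0$, arbitrary of magnitude at least $\mu$. If $\lambda_*\ll\lambda\ll\mu/\log n$, then with high probability the algorithm finds the true support and the global minimizer. The factor $\log n$ in this condition is not needed when $A_0=0$ or $m-n\le n^{1-\epsilon}$, and in the latter case $O(\log\log n)$ steps suffice. When $A_0=0$, the scale is sharp in order: every deterministic threshold fails if $\mu\ll\lambda_*$. In particular, on a square Gaussian dictionary, iterating raises the tolerable noise level by a factor of order $n^{1/3}\sqrt{\log n}$ over a single thresholding step.
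\end{abstract}

\section{Introduction}
\label{sec: intro}

Many methods for discovering governing equations from data lead to a linear system with a sparse solution:
\begin{align}
b=Ax^*+\eta. \label{eq: model}
\end{align}
The columns of the dictionary $A\in\R^{m\times n}$ are candidate terms, the nonzero entries of $x^*$ mark the terms that are present, and $\eta$ is noise. The \textit{sparse identification of nonlinear dynamics} (SINDy) algorithm of \cite{BPK} fixes a threshold $\lambda>0$ and computes:
\begin{subequations}\label{eq: scheme}
\begin{align}
x^0&=A^\dagger b,\\
S^k&=\{j: |x^k_j|\ge\lambda\},\\
x^{k+1}&=\argmin{\supp(x)\subseteq S^k}\|Ax-b\|_2 .
\end{align}
\end{subequations}
In \cite{ZS}, Zhang and Schaeffer proved that, for $A$ of full column rank, the scheme stops within $n$ steps at a local minimizer of
\begin{align}
F(x):=\|Ax-b\|_2^2/\|A\|_2^2+\lambda^2\|x\|_0. \label{eq: objective}
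\end{align}
They also characterized recovery in one step, and gave a noisy $10\times10$ example in which the iteration finds the true support although no thresholding of $x^0$ does. They closed by asking how the threshold, the noise, and the recovery error are related.

The recovery results that we know of mostly concern the first steps. In \cite{MB}, a recovery criterion for the scheme is used to find a critical noise level for weak-form SINDy in the limit of continuum data. In \cite{GFBK}, the authors studied the statistical behavior of two thresholding passes. In \cite{GAL}, the authors modeled the first step under noise and pointed out that this does not determine the final outcome; see also \cite{WK}. For the related methods of backward regression \cite{CB, AG} and iterative magnitude pruning \cite{EKT}, the guarantees compare the noise with the smallest (nonzero) singular value of $A$. Conditions of this kind require the initial fit to be accurate. They do not say how much the iteration can repair when $A$ is ill-conditioned and $x^0$ is dominated by noise.

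For standard Gaussian dictionaries and noise level $\sigma$, there is a natural benchmark. A bounded number of coefficients can be located when their size is large compared to $\sigma\sqrt{(\log n)/m}$, for example by the LASSO, and cannot be located when it is small compared to this scale \cite{W1, W2}. One would like to know where the SINDy algorithm lies between this benchmark and a single thresholding of $x^0$.

\subsection{Contribution}

We address the question of \cite{ZS} for dictionaries $A=A_0+G$, where $\|A_0\|_2=O(\sqrt m)$ and $G$ is standard Gaussian, and for Gaussian noise independent of $A$. The matrix $A_0$ is otherwise arbitrary; it may be singular or have repeated columns. Every $m\ge n$ is allowed, including the ill-conditioned case $m=n$.

In Section \ref{sec: analysis}, we show that, for thresholds above the benchmark, the spurious fixed points which contain the true support all use more than $m-O(\sigma^2/\lambda^2+\log n)$ columns (Theorem \ref{thm: landscape}). Once the iteration has passed them, the number of deleted columns grows superlinearly. If the entries of $x^0$ have errors of size $\tau$, then the first step deletes about $n\lambda/\tau$ columns. Comparing this number with $\sigma^2/\lambda^2$ suggests a transition at
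\begin{align}
\lambda^3\asymp \sigma^2\tau/n. \label{eq: law}
\end{align}
We prove that above this level the algorithm reaches the true support and the global minimizer of $F$, provided that the true coefficients are few, large compared to $\lambda$, and, if $A_0\neq0$, random (Theorem \ref{thm: recovery} and Corollary \ref{cor: global}). For nearly square Gaussian dictionaries with a well-conditioned row covariance, we prove that every threshold below this level fails (Theorem \ref{thm: stall}). In Section \ref{sec: application}, we deduce the order of the noise tolerance for standard Gaussian dictionaries of every shape $m\ge n$, when the number of true terms is fixed.

The main tool is a lower bound on the number of \textit{small} entries of a least-squares solution, which does not need rotation invariance (Proposition \ref{prop: small}). The dictionary model and the proof of Lemma \ref{lem: norm} come from smoothed analysis \cite{SST}. A union bound over fixed points was used for iterative hard thresholding in \cite{CT}. Our lower bound starts from a localized form of the descent property in \cite{ZS}.

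\section{Recovery Analysis}
\label{sec: analysis}

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_j$ for the $j$-th column of $A$, and $A_S$ and $x_S$ for restrictions to $S\subseteq[n]:=\{1,\dots,n\}$. The complement of $S$ is $\bar S$. The vector $x^*$ has a fixed support $S_*$ of size $s$, where $1\le s\le n/2$. Indices in $S_*$ are called \textit{true}, and the others \textit{false}. We always assume that $m\ge n$ and that $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. Until Section \ref{sec: sharp}, we also assume that
\begin{align}
A=A_0+G,\qquad \|A_0\|\le K\sqrt m,\qquad G_{ij}\ \text{i.i.d.}\ \mathcal N(0,1), \label{eq: dictionary}
\end{align}
where $A_0$ is deterministic and $K\ge1$. Positive constants $c$ and $C$ depend only on $K$ and may change from line to line. We may take $n$ to be large, since the probability bounds are otherwise trivial. Define:
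\begin{align}
d:=m-n+1,\qquad \lambda_o:=\sigma\sqrt{\frac{\log n}{m}},\qquad \lambda_a:=\frac{\sigma}{m^{1/3}d^{1/6}},\qquad \Theta:=\frac{\lambda^3m^{3/2}}{\sigma^2\,\|x^0_{\bar S_*}\|}. \label{eq: scales}
\end{align}
Thus $\lambda_*=\lambda_o+\lambda_a$, and for $m\asymp n$ Equation \eqref{eq: law} reads $\Theta\asymp1$. The \textit{oracle solution} $x^o$ is the least-squares fit supported on $S_*$. In the proofs of this section, we rescale so that $\sigma=1$.

Let $\chi_D$ denote the norm of a standard Gaussian vector in $\R^D$. We use the standard bounds
\begin{align}
\P(\chi_D\le y)\le\big(y\sqrt{e/D}\big)^D,\qquad \E\chi_N^D\le(N+D)^{D/2}, \label{eq: chi}
\end{align}
and the fact that shifting the Gaussian vector makes its norm stochastically larger. We also use that $c\sqrt m\le\|A\|\le C\sqrt m$ with probability at least $1-Ce^{-cm}$.

\subsection{Reduction to Pure Noise}

Let the $m-s$ columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $A_{S_*}$, chosen as a function of $A_{S_*}$. Set $\hat A:=U^TA_{\bar S_*}$ and $\hat\eta:=U^T\eta$. Given $A_{S_*}$, the matrix $\hat A$ is a standard Gaussian matrix plus a fixed matrix of norm at most $K\sqrt m$, and $\hat\eta$ is an independent Gaussian vector. For $T\subseteq\bar S_*$, define:
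\begin{align*}
z(T):=(\hat A_T)^\dagger\hat\eta,\qquad D(T):=m-s-|T|+1,\qquad \nu(T):=\#\{j\in T:|z_j(T)|<\lambda\}.
\end{align*}
Minimizing over the true coefficients first shows that the least-squares fit on $S_*\cup T$ is:
\begin{align}
x_T=z(T),\qquad x_{S_*}=x^*_{S_*}+(A_{S_*})^\dagger\big(\eta-A_Tz(T)\big). \label{eq: split}
\end{align}
The \textit{reduced scheme} is Equation \eqref{eq: scheme} applied to $(\hat A,\hat\eta)$:
\begin{align*}
T_0:=\bar S_*,\qquad z^k:=z(T_k),\qquad T_{k+1}:=\{j\in T_k:|z^k_j|\ge\lambda\}.
\end{align*}
It does not depend on the values of the true coefficients. By Equation \eqref{eq: split}, it gives the false entries of $x^k$ as long as no true index has been deleted. With $D_k:=D(T_k)$, we have $D_0=d$ and $D_{k+1}=D_k+\nu(T_k)$.

\subsection{Small Entries of a Least-Squares Solution}

In this subsection, $B\in\R^{m'\times N}$ is the sum of a standard Gaussian matrix and a fixed matrix $B_0$, where $N\le m'\le m$ and $\|B_0\|\le K\sqrt m$. Let $\xi\in\R^{m'}$ be an independent standard Gaussian vector, and set:
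\begin{align*}
z:=B^\dagger\xi,\qquad D:=m'-N+1,\qquad \nu:=\#\{j:|z_j|<\lambda\},\qquad Y:=\lambda m^{3/2}/\|z\|.
\end{align*}

\begin{lemma}\label{lem: norm}
The norm $\|z\|$ is stochastically dominated by a ratio $\chi_N/\chi_D$ of independent variables, with equality in law if $B_0=0$. Consequently, for all $y>0$,
\begin{align}
\P(Y\le y)\le\left(\frac{Cy}{\lambda m\sqrt D}\right)^D. \label{eq: Y tail}
\end{align}
\end{lemma}

\begin{proof}
By the singular value decomposition, $\|z\|^2$ has the law of $g^T(B^TB)^{-1}g$, where $g\sim\mathcal N(0,I_N)$ is independent of $B$. With $v:=g/\|g\|$, this quantity equals $\|g\|^2/\dist(Bv,B(v^\perp))^2$. Given $g$ and the restriction of $B$ to $v^\perp$, the distance is the norm of a shifted standard Gaussian vector in dimension $D$. The shift vanishes if $B_0=0$. This proves the first claim. Equation \eqref{eq: chi} then gives $\P(\|z\|\ge t)\le(C\sqrt{m/D}/t)^D$, which is Equation \eqref{eq: Y tail}.
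\end{proof}

If the direction of $z$ were uniformly distributed and $N\asymp m$, then $\nu$ would be of order $\min(m,Y)$. The next result gives the same lower bound, with an exponential tail, for every $B_0$ and every value of $\|z\|$.

\begin{proposition}\label{prop: small}
There is a constant $c_0>0$ such that, if $N\ge m/4$, then for all $\lambda>0$,
\begin{align}
\E\big[e^{-\nu}\,\big|\,\|z\|\big]\le4\exp\big(-c_0\min(m,Y)\big). \label{eq: small}
\end{align}
\end{proposition}

\begin{proof}
Given $B$, the vector $z$ is $\mathcal N(0,(B^TB)^{-1})$. Thus the joint density of $(B,z)$ is proportional to
\begin{align}
\det(B^TB)^{1/2}\exp\left(-\tfrac12\|Bz\|^2-\tfrac12\|B-B_0\|_F^2\right). \label{eq: joint}
\end{align}
Let $f$ be the density of $z$, and let $v:=z/\|z\|$.

\textit{Step 1: The conditional mean of $B$.} We claim that $\|\E[B\,|\,z]\|\le C\sqrt m$ for every $z\ne0$. Let $u$ be a unit vector which is equal or orthogonal to $v$, and take an orthonormal basis containing $u$ and $v$. Condition on $z$ and on the images under $B$ of the basis vectors other than $u$. The determinant factor in Equation \eqref{eq: joint} is then a multiple of $h(Bu)$, where $h$ is the distance to a fixed proper subspace of $\R^{m'}$. Hence the law of $Bu$ is that of a Gaussian vector $X$, reweighted by $h(X)$. Here $\|\E X\|\le K\sqrt m$, and $X$ has covariance $\kappa^2I$ with $\kappa\le1$. The Gaussian Poincar\'e inequality gives ${\rm Var}\,h(X)\le\kappa^2$, and $\E h(X)\ge\kappa\sqrt{2/\pi}$. By the Cauchy--Schwarz inequality,
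\begin{align*}
\frac{\E[\|X\|\,h(X)]}{\E h(X)}\le\sqrt{1+\pi/2}\,\big(\E\|X\|^2\big)^{1/2}\le C\sqrt m.
\end{align*}
The claim follows by splitting a general vector into its components along $v$ and $v^\perp$.

\textit{Step 2: Supporting functions of $\log f$.} Let $M$ be an orthogonal matrix. Substituting $B\mapsto BM^T$ in the integral for $f(Mz)$ and applying Jensen's inequality yields:
\begin{align*}
\frac{f(Mz)}{f(z)}=\E\left[e^{\langle B,\,B_0(M-I)\rangle}\,\Big|\,z\right]\ge e^{\langle Q,\,M-I\rangle},\qquad Q:=B_0^T\,\E[B\,|\,z].
\end{align*}
By Step 1, $\|Q\|\le Cm$. Given a unit vector $w$, let $M$ be the rotation taking $v$ to $w$ in a plane containing both, and let $P$ be the projection onto this plane. Then
\begin{align*}
M-I=wv^T-vw^T-(1-\langle v,w\rangle)P.
\end{align*}
Since $\langle Q,P\rangle\le2\|Q\|$, we obtain, with $t:=\|z\|$,
\begin{align}
\log f(tw)\ge\log f(tv)+\langle\zeta,w-v\rangle,\qquad \zeta:=(Q-Q^T)v+2\|Q\|v. \label{eq: support}
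\end{align}
The vector $\zeta$ does not depend on $w$, and $\|\zeta\|\le Cm$.

\textit{Step 3: One coordinate at a time.} Condition on $\|z\|=t$, and set $y:=\chi_Nv$, with $\chi_N$ independent of $v$. The density of $y$ is proportional to $\exp(\Phi(y)-\|y\|^2/2)$, where $\Phi(y):=\log f(ty/\|y\|)$. By Equation \eqref{eq: support}, $\Phi$ is a supremum of functions of the form ${\rm const}+\langle\zeta,y/\|y\|\rangle$. Each of them has a Hessian of norm at most $Cm/\|y\|^2$.

Split $[N]$ into two sets $J$ and $J'$ whose sizes differ by at most one. Condition on a value of $y_{J'}$ with $\|y_{J'}\|^2\ge N/4$. Then $m/\|y\|^2\le16$ for every $y_J$. Thus, for some $L=L(K)$, the conditional density of $y_J$ becomes log-convex when multiplied by $e^{L\|y_J\|^2/2}$. Reveal the coordinates in $J$ one at a time, and let $q$ be the conditional density of $y_j$ given those already revealed. Integrals of log-convex functions are log-convex, so $q(r)e^{Lr^2/2}$ is log-convex in $r$.

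Suppose that $q$ gives mass at least $1/4$ to $[-4,4]$. Choose $r_0\in[-4,4]$ with $q(r_0)\ge1/32$. By convexity, there is a number $\gamma$ such that
\begin{align*}
q(r_0+r)\ge\tfrac1{32}\,e^{\gamma r-Lr^2/2}\quad\text{for all } r\in\R.
\end{align*}
Since $q$ integrates to one, $|\gamma|\le C$. Therefore $q\ge c'$ on $[-1,1]$, for some $c'=c'(K)\in(0,1]$.

\textit{Step 4: Counting.} Set $\rho:=\min(1,\lambda\sqrt N/t)$ and $\theta:=c'\rho$, and define:
\begin{align*}
Z_j:=\exp\left(-1_{\{|y_j|<\rho/2\}}+\theta\big(1_{\{|y_j|\le4\}}-\tfrac12\big)\right).
\end{align*}
If $q$ gives mass less than $1/4$ to $[-4,4]$, then the conditional mean of $Z_j$ is at most $\frac14e^{\theta/2}+\frac34e^{-\theta/2}\le1$. Otherwise, by Step 3, it is at most $e^{\theta/2}(1-c'\rho/2)\le1$. Hence $\E[\prod_{j\in J}Z_j\,|\,y_{J'}]\le1$.

Consider the event $N/2\le\|y\|^2\le2N$, which fails with probability at most $2e^{-cN}$. On this event, $|y_j|<\rho/2$ implies $|z_j|<\lambda$, and at most $N/8$ coordinates of $y$ exceed $4$ in magnitude. Thus $\prod_{j\in J}Z_j\ge e^{-\nu+\theta N/10}$ for $N\ge10$. Moreover, one of the two halves of $y$ has squared norm at least $N/4$. Letting each half play the role of $J'$ yields:
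\begin{align*}
\E\big[e^{-\nu}\,\big|\,\|z\|=t\big]\le2e^{-\theta N/10}+2e^{-cN}.
\end{align*}
Since $\rho N\ge\min(m,Y)/8$, the proof is complete.
\end{proof}

\subsection{Absence of Spurious Fixed Points}

The sets $T_k$ depend on the data in a complicated way. We therefore prove estimates which hold for all sets at once.

\begin{theorem}\label{thm: landscape}
There are constants $c_1\in(0,1/4]$ and $c_2,C>0$ with the following property. Let $\lambda\ge C\lambda_o$ and
\begin{align*}
D_*:=2\sigma^2/(c_2\lambda)^2+\log n.
\end{align*}
With probability at least $1-C/n$, every $T\subseteq\bar S_*$ satisfies the following, where $D=D(T)$:
\begin{enumerate}[(i)]
\item if $D_*\le D\le c_1m$, then $\nu(T)\ge\min(c_2\lambda D^{3/2}/\sigma,\ c_1m)\ge D$;
\item if $D>c_1m$, then $|T|-\nu(T)\le(\lambda_o/\lambda)|T|$ and $\|z(T)\|\le C\sigma$;
\item if $D\le c_1m$, then $\min\big(1,\lambda\sqrt m/\|z(T)\|\big)\le C\sqrt{(D+\nu(T))/m}$.
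\end{enumerate}
In particular, no fixed point of Equation \eqref{eq: scheme} has a support $S\supsetneq S_*$ with $|S|\le m+1-D_*$.
\end{theorem}

\begin{proof}
Condition on $A_{S_*}$. For each fixed nonempty $T$, we may apply Lemma \ref{lem: norm} to $B=\hat A_T$. If $D\le m/4$, then $|T|\ge m/4$, and Proposition \ref{prop: small} applies as well. The number of sets with a given value $D\le m$ is at most
\begin{align}
\binom{m-s}{D-1}\le(em/D)^D. \label{eq: entropy}
\end{align}
Choose $c_1\le\min(1/4,c_0/2)$ so that $c_1\log(e/c_1)\le c_0/4$.

To prove (i), let $D\le u\le c_1m$. By Equation \eqref{eq: small} and Markov's inequality,
\begin{align*}
\P(\nu<u)\le\E\min\big(1,4e^{u-c_0Y}\big)+4e^{-c_0m/2}.
\end{align*}
The expectation equals $\P(c_0Y\le u+\log4+V)$, where $V$ is an independent standard exponential variable. Since $(\E V^D)^{1/D}\le D\le u$, Equation \eqref{eq: Y tail} gives a constant $C_0$ such that
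\begin{align}
\P(\nu<u)\le\left(\frac{C_0u}{\lambda m\sqrt D}\right)^D+4e^{-c_0m/2}. \label{eq: one set}
\end{align}
Set $c_2:=1/(e^2C_0)$ and $u:=\min(c_2\lambda D^{3/2},c_1m)$, so that $u\ge D$ whenever $D_*\le D\le c_1m$. When Equations \eqref{eq: entropy} and \eqref{eq: one set} are multiplied, the powers of $m$ in the first term cancel. The product is at most $e^{-D}+4e^{-c_0m/4}$. Its sum over $D_*\le D\le c_1m$ is at most $C/n$.

To prove (ii), let $N:=|T|\ge1$; the empty set is trivial. For $D>c_1m$ and suitable constants,
\begin{align*}
\P(\chi_D^2\le cm)\le4^{-m},\qquad \P\big(\chi_N^2\ge CN\log(en/N)\big)\le(en/N)^{-2N}.
\end{align*}
There are at most $(en/N)^N$ sets of size $N$, and at most $2^n$ sets in total. By Lemma \ref{lem: norm}, with probability at least $1-C/n$, all sets with $D>c_1m$ satisfy
\begin{align*}
\|z(T)\|^2\le CN\log(en/N)/m\le C\min(1,N\lambda_o^2).
\end{align*}
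At most $CN\lambda_o^2/\lambda^2$ entries can then reach $\lambda$. This is at most $N\lambda_o/\lambda$ when $\lambda/\lambda_o$ is large enough.

To prove (iii), note that $\E\exp(c_0\min(m,Y)-\nu)\le4$. By Markov's inequality and Equation \eqref{eq: entropy}, all sets with $D\le c_1m$ satisfy
\begin{align*}
c_0\min(m,Y)\le\nu+2D\log(em/D),
\end{align*}
except with probability $4\sum_{D\le m}(em/D)^{-D}\le C/m$. Now divide by $m$ and use that $r\log(e/r)\le C\sqrt r$ on $(0,1]$.

Finally, a fixed point with support $S_*\cup T$ has $\nu(T)=0$. If $T\ne\emptyset$ and $D(T)\ge D_*$, this contradicts (i) or (ii).
\end{proof}

\subsection{Convergence to the Global Minimizer}

Two things remain to be shown: the first step must delete enough columns, and the true indices must survive every step. For the latter, we assume one of the following conditions, where $\mu>0$.
\begin{enumerate}[(A)]
\item The vector $x^*$ is random and independent of $(A,\eta)$, and each $x^*_j$ with $j\in S_*$ has a density bounded by $1/\mu$. For example, $|x_j^*|$ may be uniform on $[\mu,2\mu]$.
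\item $A_0=0$, and $x^*$ is deterministic with $|x^*_j|\ge\mu$ for all $j\in S_*$.
\end{enumerate}

\begin{theorem}\label{thm: recovery}
There are constants $C_1$ and $C$ with the following property. Assume Equation \eqref{eq: dictionary}, and either (A) or (B). Let $C_1\lambda_o\le\lambda\le\mu/2$, and set:
\begin{align*}
\ell:=\frac{\log n}{\log(\lambda/\lambda_o)},\qquad \delta:=\frac1{\sqrt n}+\frac{s\lambda}{\mu}\Big(\log\frac\mu\lambda+\ell\Big),
\end{align*}
where the term $\ell$ is omitted from $\delta$ under (B). Outside an event of probability $C\delta$, the inequality $\Theta\ge C_1$ implies that Equation \eqref{eq: scheme} stops at $x^o$, with support $S_*$, within $C\log\log n+\ell$ steps. Moreover,
\begin{align}
\P(\Theta<C_1)\le(C\lambda_a/\lambda)^{3d}\qquad\text{and}\qquad \E\|x^o-x^*\|^2\le\frac{\sigma^2s}{m-s-1}. \label{eq: theta tail}
\end{align}
\end{theorem}

\begin{proof}
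Let $Y_0:=\lambda m^{3/2}/\|z^0\|$, so that $\Theta=\lambda^2Y_0$. The two bounds in Equation \eqref{eq: theta tail} follow from Lemma \ref{lem: norm}, applied to $\hat A$ and to $A_{S_*}$. We work on the event of Theorem \ref{thm: landscape}. Call an index $k$ \textit{early} if $D_k\le c_1m$, and \textit{late} otherwise.

\textit{The first step.} Suppose that $k=0$ is early, so that $m\le2n$. For large $n$ we have $m\ge2D_*/c_0$. Thus Proposition \ref{prop: small} gives:
\begin{align*}
\P\big(\nu(T_0)<D_*,\ Y_0\ge2D_*/c_0\big)\le4e^{-D_*}\le4/n.
\end{align*}
If $\lambda^2\log n\le1$, then $D_*\le C/\lambda^2$, and $\Theta\ge C_1$ implies $Y_0\ge2D_*/c_0$ for $C_1$ large. If $\lambda^2\log n>1$, then $D_*\le C\log n$, and by Equation \eqref{eq: Y tail} we have $Y_0\ge2D_*/c_0$ except with probability $C(\log n)^{3/2}/m$. In both cases, outside an event of probability $C/\sqrt n$, the inequality $\Theta\ge C_1$ implies $D_1\ge D_*$. We assume from now on that $D_1\ge D_*$, or that there are no early indices.

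\textit{The number of steps.} Let $k\ge1$ be early. By Theorem \ref{thm: landscape}(i), $D_{k+1}\ge2D_k$. Set $w_k:=(c_2\lambda)^2D_k$, so that $w_1\ge2$. If $k+1$ is also early, then $w_{k+1}\ge w_k^{3/2}$, and so
\begin{align*}
m^2\ge(D_{k+1}/D_k)^2\ge w_k\ge2^{(3/2)^{k-1}}.
\end{align*}
Hence there are at most $C\log\log n$ early indices. By Theorem \ref{thm: landscape}(ii), each late step multiplies $|T_k|$ by at most $\lambda_o/\lambda$. The reduced scheme therefore reaches $T_k=\emptyset$ after at most $\ell+1$ late steps.

\textit{The true coefficients.} Let $\tilde x^k$ be the least-squares fit on $S_*\cup T_k$. It suffices to show that $|\tilde x^k_j|\ge\lambda$ for all $j\in S_*$ and all $k$ up to and including the first one with $T_k=\emptyset$. In that case, $x^k=\tilde x^k$ throughout, and the scheme stops at $x^o$.

Let $\mathcal F$ be generated by $A_{S_*}$, $\hat A$, and $\hat\eta$. The reduced scheme and the events used so far are $\mathcal F$-measurable. Let $h_j$ be the $j$-th row of $(A_{S_*})^\dagger$. Then $1/\|h_j\|$ is the distance from $a_j$ to the span of the other true columns. This distance is at most $\|a_j\|$ and stochastically dominates $\chi_{m-s+1}$. Thus $c\le\sqrt m\|h_j\|\le C$ for all $j\in S_*$, except with probability $Ce^{-cm}$.

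The components of $\eta$ and $G_{\bar S_*}$ in the range of $A_{S_*}$ are still standard Gaussian given $\mathcal F$. By Equation \eqref{eq: split}, given $\mathcal F$ and $x^*$, the entry $\tilde x_j^k$ is Gaussian with
\begin{align}
\text{mean}\quad x_j^*-\langle h_j,(A_0)_{T_k}z^k\rangle\qquad\text{and variance}\quad\|h_j\|^2\big(1+\|z^k\|^2\big). \label{eq: true law}
\end{align}
Let $p_{jk}:=\P(|\tilde x^k_j|<\lambda\,|\,\mathcal F)$. We have $p_{jk}\le2\lambda/\mu$. Under (A), this holds because $\tilde x_j^k-x_j^*$ is a function of $(A,\eta)$. Under (B), it holds because a Gaussian density is at most $1/\mu$ at distance $\mu/2$ or more from its mean.

For early $k$, the variance in Equation \eqref{eq: true law} and Theorem \ref{thm: landscape}(iii) also give:
\begin{align*}
p_{jk}\le C\min\big(1,\lambda\sqrt m/\|z^k\|\big)\le C\sqrt{D_{k+1}/m}.
\end{align*}
The numbers $D_{k+1}$, for early $k$, at least double from one to the next and are at most $m$. Therefore,
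\begin{align*}
\sum_{k\ \text{early}}p_{jk}\le C\sum_{i\ge0}\min\big(\lambda/\mu,2^{-i/2}\big)\le C\,\frac\lambda\mu\log\frac\mu\lambda.
\end{align*}
At most $\ell+2$ late indices need to be checked, and they contribute at most $2(\ell+2)\lambda/\mu$. Under (B) there is a better bound. By Theorem \ref{thm: landscape}(ii), the variance at a late index is at most $C/m$, so that $p_{jk}\le2e^{-cm\mu^2}\le n^{-3}$ for $C_1$ large. Summing over $k$ and $j\in S_*$ completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm: recovery} does not require $x^0$ to be close to $x^*$. While the errors are much larger than $\mu$, a true index survives only because few entries of any kind lie in $(-\lambda,\lambda)$. The errors then collapse so quickly that the total risk stays small.
\end{remark}

The local minimizer found by the scheme is in fact the global one. The proof is a standard argument for $\ell^0$ penalties; see, for example, \cite{ZZ}.

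\begin{corollary}\label{cor: global}
Under the assumptions of Theorem \ref{thm: recovery}, with $C_1$ large enough, suppose that $s\le m/(3\log n)$. Then, with probability at least $1-C\delta-(C\lambda_a/\lambda)^{3d}$, Equation \eqref{eq: scheme} returns the unique global minimizer of $F$.
\end{corollary}

\begin{proof}
With probability at least $1-C/n$, we have $cm\le\|A\|^2\le Cm$ and $\|\eta\|^2\le2m$, as well as
\begin{align}
\max_j|a_j^T(b-Ax^o)|\le Cm\lambda_o,\qquad \|Ah\|^2\ge cm\|h\|^2\quad\text{if }\|h\|_0\le m/\log n. \label{eq: rip}
\end{align}
The first bound holds because $a_j^T(b-Ax^o)=a_j^TUU^T\eta$ is centered Gaussian given $A$, with variance at most $\|a_j\|^2$. For the second, $\P(\|Ah\|\le\epsilon\sqrt m)\le(\sqrt e\,\epsilon)^m$ for each unit vector $h$. The sparse unit vectors have a $c\epsilon$-net of size $e^m(C/\epsilon)^{m/\log n}$, so a union bound applies for a small fixed $\epsilon$.

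Let $x^g$ be a global minimizer. From $F(x^g)\le F(x^*)$ we get $\|x^g\|_0\le s+C/\lambda^2$. Thus $h:=x^g-x^o$ has at most $m/\log n$ nonzero entries. Since $a_j^T(b-Ax^o)=0$ for $j\in S_*$, Equation \eqref{eq: rip} yields:
\begin{align*}
\frac{\|A\|^2}{m}\big(F(x^g)-F(x^o)\big)\ge\sum_{j\notin S_*,\,h_j\ne0}\big(ch_j^2-C\lambda_o|h_j|+c\lambda^2\big)+\sum_{j\in S_*}\big(ch_j^2-C\lambda^2\,1_{\{x_j^g=0\}}\big).
\end{align*}
The terms of the first sum are positive for $C_1$ large. For any constant $C'$, the density bounds in the proof of Theorem \ref{thm: recovery} show that $\min_{j\in S_*}|x_j^o|\ge C'\lambda$, except with probability $O(s\lambda/\mu)$. For $C'$ large, each term of the second sum is then positive if $h_j\neq0$ and zero otherwise. Hence $h=0$.
\end{proof}

\subsection{Sharpness}
\label{sec: sharp}

We now show that the condition on $\Theta$ is necessary for Gaussian dictionaries. The first ingredient is deterministic. For $R\subseteq\bar S_*$, let $P_R$ be the projection onto the orthogonal complement of the span of the columns of $\hat A$ outside $R$, and set $W_R:=\hat A_R^TP_R\hat A_R$.

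\begin{lemma}\label{lem: energy}
Suppose that $R$ consists of all indices deleted by the reduced scheme before some step, together with any subset of those deleted at that step. Then
\begin{align}
(z^0_R)^TW_R\,z^0_R\le\lambda^2|R|\,\|W_R\|. \label{eq: energy}
\end{align}
\end{lemma}

\begin{proof}
Suppose that a batch $J$ is deleted from a set $T$, and let $R':=\bar S_*\backslash(T\backslash J)$. By orthogonality of the least-squares residual, the squared residual increases by exactly $\|P_{R'}\hat A_Jz_J(T)\|^2$. Deleting all of $R$ at once from $T_0$ shows that the total increase is the left-hand side of Equation \eqref{eq: energy}. On the other hand, each batch $J$ used to build $R$ has $R'\subseteq R$ and entries below $\lambda$. Its contribution is thus at most $\|P_R\hat A_Jz_J(T)\|^2\le\lambda^2|J|\,\|W_R\|$. Now sum over the batches.
\end{proof}

With $\|A\|^2$ in place of $\|W_R\|$, Equation \eqref{eq: energy} expresses the decrease of $F$ proved in \cite{ZS}. The gain is that $\|W_R\|$ is typically of order $d+|R|$ rather than $m$.

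\begin{theorem}\label{thm: stall}
Let the rows of $A$ be i.i.d.\ $\mathcal N(0,\Sigma)$, where $I\preceq\Sigma\preceq K^2I$, and let $x^*$ be any vector with support $S_*$. There are constants $c_*,C>0$ such that, if $d\le c_*n$, then the following holds with probability tending to one as $n\to\infty$. Simultaneously for all $\lambda>0$ with $\Theta\le c_*$, the set $R$ of all indices deleted by the reduced scheme satisfies
\begin{align}
\|x^0_R\|\le\sigma<\|x^0_{\bar S_*}\|\qquad\text{and}\qquad|R|\le Cn\big(\sigma/\|x^0_{\bar S_*}\|\big)^{2/3}. \label{eq: stall}
\end{align}
Thus, for each such $\lambda$, Equation \eqref{eq: scheme} either deletes a true index or stops with support $[n]\backslash R\ne S_*$.
\end{theorem}

\begin{proof}
Given $A_{S_*}$, the rows of $\hat A$ are i.i.d.\ centered Gaussian. Their covariance $\hat\Sigma$ is a Schur complement of $\Sigma$, so $I\preceq\hat\Sigma\preceq K^2I$. In this proof, we write $n$ for the number of columns of $\hat A$. This changes $n$ by a factor of at most two, and $\hat A$ has $n+d-1$ rows. Write $z:=z^0=x^0_{\bar S_*}$.

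\textit{Step 1: A fixed set.} Multiplying the Wishart density of $\hat A^T\hat A$ by the conditional density of $z$ shows that, given $z$, the matrix $\hat A^T\hat A$ is Wishart with $n+d$ degrees of freedom and scale $(\hat\Sigma^{-1}+zz^T)^{-1}$. Fix a set $R$ of size $r$. The matrix $W_R$ is a Schur complement of $\hat A^T\hat A$. By \cite[Theorem 3.2.10]{Mu}, it is therefore Wishart with $r+d$ degrees of freedom and scale
\begin{align*}
\Gamma:=\big((\hat\Sigma^{-1})_{RR}+z_Rz_R^T\big)^{-1}.
\end{align*}
That is, $W_R$ has the law of $\Gamma^{1/2}H^TH\Gamma^{1/2}$, where $H\in\R^{(r+d)\times r}$ is standard Gaussian. We have $\|\Gamma\|\le K^2$. If $\|z_R\|>1$, then the Sherman--Morrison formula gives $z_R^T\Gamma z_R\ge1/2$. In this case, Equation \eqref{eq: energy} implies that $\|Hu\|\le\epsilon\|H\|$ for a fixed unit vector $u$, where $\epsilon:=K\lambda\sqrt{2r}$.

Let $H'$ be the restriction of $H$ to $u^\perp$. It is independent of $Hu$, and Gaussian concentration gives $\E\|H'\|^{r+d}\le(C\sqrt{r+d})^{r+d}$. For $\epsilon\le1/2$, the inequality above implies $\|Hu\|\le2\epsilon\|H'\|$. By Equation \eqref{eq: chi}, its probability is at most $(C\epsilon)^{r+d}$, and this bound is trivial for $\epsilon>1/2$. Since $d\ge1$, we conclude that
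\begin{align}
\P\big(\text{Equation \eqref{eq: energy} holds}\,\big|\,z\big)\le(C\lambda\sqrt r)^{r+1}\quad\text{whenever }\|z_R\|>1. \label{eq: fixed R}
\end{align}

\textit{Step 2: The initial fit.} By Lemma \ref{lem: norm} and rotation invariance, applied to $\hat A\hat\Sigma^{-1/2}$, we may write
\begin{align}
z=\tau g,\qquad g\sim\mathcal N(0,\hat\Sigma^{-1}),\qquad \tau=1/\chi_d, \label{eq: student}
\end{align}
with $g$ and $\tau$ independent. We construct $(\tau,g)$ to be conditionally independent of $\hat A$ given $z$, so that Equation \eqref{eq: fixed R} also holds given $(\tau,g)$.

We can write $g=g'+g''/K$, where $g''$ is standard Gaussian and independent of $g'$. Given $g'$, the entries of $g$ are independent and have densities at most $K$. With probability tending to one, $\|g'\|^2\le2n$, and then at least half of these densities are bounded below by $c$ on $[-1,1]$. Set $n_0:=(n/\tau)^{2/3}$ and $\omega:=\lceil\sqrt{\log n}\rceil$. Let $\gamma\in(0,1)$ be a small constant, to be chosen later; the constants $c$ and $C$ below do not depend on it. For $c_*$ small, Chernoff bounds show that the following hold with probability tending to one:
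\begin{enumerate}[(a)]
\item $n/(2K^2)\le\|g\|^2\le2n$ and $2K/\sqrt n\le\tau\le\log n$;
\item for all $0\le p\le cn$, the $(p+1)$-st smallest of the $|g_j|$ is at most $C(p+\omega)/n$;
\item for $\gamma'\in\{\gamma,1\}$, at most $C\gamma'n_0$ indices satisfy $|z_j|<\gamma'/\sqrt{n_0}$.
\end{enumerate}
For (b), the failure probabilities $e^{-c(p+\omega)}$ have a sum which tends to zero. For (c), note that $n/(\tau\sqrt{n_0})=n_0\to\infty$. We work on the intersection of these events. By (a), $\|z\|>1$ and $n_0\le n$. If $c_*\le\gamma^3/2$, then $\Theta\le c_*$ implies that $\lambda\le\gamma/\sqrt{n_0}$.

\textit{Step 3: A union bound.} The first step deletes the set $R_p$ of the $p$ smallest entries of $z$, for some $p$. If $p=0$, the scheme stops, so assume that $p\ge1$. By (c), $p\le C\gamma n_0$. For $\gamma$ small, this implies that $\|z_{R_p}\|^2\le C\gamma^3<1$ and that (b) applies. With $\bar p:=p+\omega$, we get
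\begin{align*}
\lambda\le\bar\lambda_p:=C\tau\bar p/n=C\bar p\,n_0^{-3/2}.
\end{align*}
Suppose that the first inequality in Equation \eqref{eq: stall} fails. List the deleted indices in order of deletion, breaking ties arbitrarily, and stop when the norm of $z$ on the listed indices first exceeds one. This gives a disjoint union $R'=R_p\cup J\cup\{j\}$ with $\|z_J\|\le1<\|z_{R'}\|$. By Lemma \ref{lem: energy}, $R'$ satisfies Equation \eqref{eq: energy} with $\bar\lambda_p$ in place of $\lambda$. This description no longer involves $\lambda$, so it suffices to show that no such triple $(p,J,j)$ exists.

Condition on $\tau$, and set $l:=|J|$ and $\beta_p:=(\bar p/n_0)^{3/2}$. By Equation \eqref{eq: chi}, the expected number of sets $J$ of size $l$ with $\|z_J\|\le1$ is at most
\begin{align*}
\Big(\frac{en}{l}\Big)^l\Big(\frac{C}{\tau\sqrt l}\Big)^l\le\Big(C\beta_p^{-1}(\bar p/l)^{3/2}\Big)^l,
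\end{align*}
where such expressions equal one for $l=0$. There are at most $n$ choices of $j$. Since $|R'|=p+l+1\le\bar p+l$, Equation \eqref{eq: fixed R} bounds the conditional probability for each triple by
\begin{align*}
\Big(C\beta_p\sqrt{1+l/\bar p}\Big)^{p+l+2}.
\end{align*}
As $p+2\le\bar p$, we have $(1+l/\bar p)^{(p+2)/2}\le e^{l/2}$. With $y:=l/\bar p$, the total contribution of $(p,l)$ is therefore at most
\begin{align*}
n\,(C\beta_p)^{p+2}\,e^{-l}\Big(Cy^{-3/2}\sqrt{1+y}\Big)^{y\bar p}.
\end{align*}
The function $y\log(Cy^{-3/2}\sqrt{1+y})$ is bounded above on $(0,\infty)$, so the last factor is at most $e^{C\bar p}$. After summing over $l$, the probability that a triple exists and (a)--(c) hold is at most
\begin{align*}
ne^{C\omega}\sum_{1\le p\le C\gamma n_0}(C\beta_p)^{p+2}.
\end{align*}
For $p\le n^{1/10}$, we have $\beta_p\le n^{-4/5}$, and these terms contribute at most $n^{-7/5+o(1)}$. For $p>n^{1/10}$, we have $\bar p\le2p\le C\gamma n_0$. Choosing $\gamma$ small makes $C\beta_p\le1/2$, and these terms contribute $o(1)$. This proves the first part of Equation \eqref{eq: stall}.

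Finally, $\|z_R\|\le1$ allows at most $n_0$ entries of magnitude $1/\sqrt{n_0}$ or more. By (c), $|R|\le Cn_0$, and by (a), $n_0\le Cn\|z\|^{-2/3}$.
\end{proof}

\section{Application: Thresholds and Noise Levels for Model Identification}
\label{sec: application}

In this section, $s$ is fixed, $n\to\infty$, and $m$, $\sigma$, $\lambda$, and $\mu$ may depend on $n$. We say that the algorithm \textit{recovers the model} if its output has support $S_*$. We first locate the smallest useful threshold for nearly square dictionaries with correlated columns.

\begin{corollary}\label{cor: threshold}
Let the rows of $A$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq K^2I$, and let $m-n\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Assume (A), and let $\lambda/\mu\to0$.
\begin{enumerate}[(i)]
\item If $\lambda/\lambda_a\to\infty$, then with probability tending to one the algorithm recovers the model in $O(\log\log n)$ steps.
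\item If $\lambda/\lambda_a\to0$, then the probability of recovery tends to zero.
\end{enumerate}
If in addition $d\to\infty$, then (i) holds for $\lambda\ge C\lambda_a$, and (ii) holds for $\lambda\le c\lambda_a$.
\end{corollary}

\begin{proof}
We can write $A=G'(\Sigma-I)^{1/2}+G$, with $G$ and $G'$ independent standard Gaussian matrices. The first term has norm at most $3K\sqrt m$ with probability tending to one, so Theorem \ref{thm: recovery} applies given $G'$. Since $\lambda_a/\lambda_o$ grows like a power of $n$, we have $\ell=O(1)$ for $\lambda\ge\lambda_a$. This gives the positive statements. By Equation \eqref{eq: student},
\begin{align}
\Theta\asymp(\lambda/\lambda_a)^3\,\chi_d/\sqrt d \label{eq: theta size}
\end{align}
with probability tending to one. The negative statements now follow from Theorem \ref{thm: stall}.
\end{proof}

For standard Gaussian dictionaries, our results determine the order of the noise tolerance for every shape. We summarize them in the following theorem.

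\begin{theorem}\label{thm: summary}
Let $A\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries, where $m\ge n$. Let $x^*$ be deterministic with a fixed number $s\ge1$ of nonzero entries, and let $\mu:=\min_{j\in S_*}|x_j^*|$. Recall that $\lambda_*=\lambda_o+\lambda_a$.
\begin{enumerate}[(i)]
\item If $\lambda/\lambda_*\to\infty$ and $\lambda/\mu\to0$, then with probability tending to one the algorithm recovers the model and returns the global minimizer of $F$. Such thresholds exist whenever $\mu/\lambda_*\to\infty$.
\item If $\mu/\lambda_*\to0$, then for every deterministic choice of $\lambda$ the probability of recovery tends to zero.
\item If $d/n\to0$ and $\mu/\lambda_a\to0$, then with probability tending to one there is no $\lambda>0$ for which the algorithm recovers the model.
\item If $\mu=o(\sigma\sqrt{(\log n)/d})$, then with probability tending to one there is no $\lambda>0$ for which $S^0=S_*$.
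\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm: recovery} and Corollary \ref{cor: global} under (B).

For (iii), note that $\sigma/\sqrt m=o(\lambda_a)$. Choose $\lambda'=o(\lambda_a)$ such that $\mu+\sigma/\sqrt m=o(\lambda')$. By Equation \eqref{eq: theta size} and Theorem \ref{thm: stall}, all thresholds $\lambda\le\lambda'$ fail. If a threshold $\lambda>\lambda'$ succeeds, then the output is $x^o$, and all of its entries on $S_*$ exceed $\lambda'$ in magnitude. By Equation \eqref{eq: theta tail}, the probability of this tends to zero.

For (ii), we may pass to a subsequence along which $\mu/\lambda_o$ either is bounded below or tends to zero. In the first case, $\mu/\lambda_a\to0$ and $\lambda_a/\lambda_o\to\infty$. Then $d/n\to0$, and (iii) applies. In the second case, we use the usual information-theoretic argument. Move the smallest true coefficient to a uniformly random one of the $n-s+1$ positions not occupied by the other true coefficients. Since the columns are exchangeable, this does not change the probability of recovery. The mutual information between the position and $(A,b)$ is at most $m\mu^2/(2\sigma^2)=o(\log n)$. By Fano's inequality, the probability of recovery tends to zero.

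For (iv), Lemma \ref{lem: norm} and rotation invariance show that $x^0$ has the law of $x^*+\sigma g/\chi_d$, with $g$ standard Gaussian. The largest false entry has magnitude $(1+o(1))\sigma\sqrt{2\log n}/\chi_d$ in probability. The entry at the weakest true index is of smaller order.
\end{proof}

\begin{example}\label{ex: square}
Let $A$ be square and standard Gaussian, and let the true coefficients be $\pm1$. Table \ref{tab: tolerance} lists the order of the largest noise level at which the model can be recovered. For $\sigma=n^{1/4}$, the typical error in an entry of $x^0$ is of order $n^{1/4}$, so the true entries do not stand out. Nevertheless, with $\lambda=n^{-1/24}$, the algorithm finds them in $O(\log\log n)$ steps with probability tending to one, and its error is of order $n^{-1/4}$. \qed
\end{example}

\begin{table}[h!]
\caption{Order of the tolerable noise level in Example \ref{ex: square}.}
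\label{tab: tolerance}
\centering \vskip5pt
\begin{tabular}{c | c | c} \toprule
One thresholding of $x^0$ & The SINDy algorithm & Best possible \cite{W1, W2} \\ \midrule
$(\log n)^{-1/2}$ & $n^{1/3}$ & $(n/\log n)^{1/2}$ \\ \bottomrule
\end{tabular}
\end{table}

\begin{remark}
The question in \cite{ZS} refers to the expected error. Let $\hat x$ be the output of the algorithm. Under (B), Theorem \ref{thm: recovery} gives:
\begin{align*}
\E\min\Big(1,\frac{\|\hat x-x^*\|}{\|x^*\|}\Big)\le\frac{\sigma}{\|x^*\|}\sqrt{\frac{s}{m-s-1}}+\Big(\frac{C\lambda_a}{\lambda}\Big)^{3d}+\frac{Cs\lambda}{\mu}\log\frac\mu\lambda+\frac{C}{\sqrt n}
\end{align*}
for $C_1\lambda_o\le\lambda\le\mu/2$. Some truncation is necessary. If $m=n$, then $x^0=x^*+\sigma g/\chi_1$, and for almost every $g$ the scheme deletes nothing once $\chi_1$ is small enough. Since $1/\chi_1$ has infinite mean, $\E\|\hat x-x^*\|=\infty$ for all $\sigma,\lambda>0$.
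\end{remark}

\section{Discussion}
\label{sec: discussion}

For dictionaries with a Gaussian component, the SINDy algorithm does not need an accurate initial fit. On a nearly square Gaussian dictionary, least squares amplifies the noise by a factor of order $\sqrt{m/d}$ relative to the oracle solution, while the iteration pays only the cube root of this factor. The reason is that the spurious fixed points which contain the true support all have nearly $m$ terms, so the first step only has to get past them. For standard Gaussian dictionaries and fixed sparsity, the algorithm attains the benchmark $\lambda_o$ in order exactly when $d\gtrsim m/(\log n)^3$, whereas a single thresholding needs $d\gtrsim m$.

The analysis has limits. The Gaussian component must be comparable in norm to $A_0$ and independent of the noise. The results therefore do not cover a polynomial dictionary evaluated on one noisy trajectory, as in the experiments of \cite{ZS}. The lower bound is proved only for centered Gaussian dictionaries. We have not shown that the transition in $\Theta$ occurs at a single constant, and we do not claim that the dependence on $s$ or the bound on the number of steps is optimal. An analogue of Lemma \ref{lem: norm} and Proposition \ref{prop: small} for polynomial dictionaries would be a first step toward that setting.

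\begin{thebibliography}{99}

\bibitem{AG} S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. arXiv:2106.03235, 2021.

\bibitem{BPK} S. L. Brunton, J. L. Proctor, and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \textit{Proc. Natl. Acad. Sci. USA}, 113:3932--3937, 2016.

\bibitem{CT} C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. \textit{IEEE Trans. Inform. Theory}, 61:2019--2042, 2015.

\bibitem{CB} C. Couvreur and Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. \textit{SIAM J. Matrix Anal. Appl.}, 21:797--808, 2000.

\bibitem{EKT} B. Elesedy, V. Kanade, and Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.

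\bibitem{GAL} M. Gallo, F. Anselmi, and P. Lazzari. The dynamics of discoverability: how trajectories and priors shape equation recovery. arXiv:2607.18490, 2026.

\bibitem{GFBK} L. M. Gao, U. Fasel, S. L. Brunton, and J. N. Kutz. Convergence of uncertainty estimates in ensemble and Bayesian sparse model discovery. arXiv:2301.12649, 2023.

\bibitem{MB} D. A. Messenger and D. M. Bortz. Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000, 2022.

\bibitem{Mu} R. J. Muirhead. \textit{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \textit{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem{W1} M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \textit{IEEE Trans. Inform. Theory}, 55:5728--5741, 2009.

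\bibitem{W2} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\bibitem{WK} M. Wendels and J. N. Kutz. Data-driven discovery of sparse governing equations with parameterized operators. arXiv:2611.28556, 2026.

\bibitem{ZZ} C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \textit{Statist. Sci.}, 27:576--593, 2012.

\bibitem{ZS} L. Zhang and H. Schaeffer. On the convergence of the SINDy algorithm. \textit{Multiscale Model. Simul.}, 17:948--972, 2019. arXiv:1805.06445.

\end{thebibliography}

\end{document}
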